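# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR A HYBRID METHOD FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owolabi, Mewomo, Yao and Qin stated a strong convergence theorem for an inertial hybrid Tseng method in reflexive Banach spaces. We show that the theorem is false as printed, and give a short proof of a corrected version for the same algorithm. Two hypotheses are added. First, every feasible common fixed point at which the cost operator vanishes must be a Minty solution; this is necessary for convergence from all starting points. Second, either the step sizes stay away from zero or the operator satisfies two continuity estimates. These estimates hold for Lipschitz operators and, in the Hilbert setting, for Hölder operators of exponent at least 1/3. Examples on the real line show that neither estimate can be deleted.

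**Keywords.** Bregman distance; Hybrid projection method; Minty solution; Quasi-monotone variational inequalities; Self-adaptive step sizes.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $C\subset X$ is nonempty, closed and convex, and $B:X\to X^*$. The variational inequality for $B$ asks for $q\in C$ with $\langle Bq,x-q\rangle\ge0$ for all $x\in C$. Its Minty solutions form the set
$$VI(C,B)^m=\{q\in C:\langle Bx,x-q\rangle\ge0\ \ \forall x\in C\}.$$
For a continuous quasi-monotone operator, every Minty solution is a solution, but the converse may fail [12].

Tseng [9] replaced the second projection in the extragradient method by an explicit correction. In Hilbert spaces, Liu and Yang [5] applied this iteration to Lipschitz quasi-monotone operators with self-adaptive step sizes. They proved that each weak cluster point is a Minty solution or a zero of $B$. Wang, Liu and Yang [10] treated uniformly continuous operators, for which the step sizes may tend to zero. In reflexive spaces, Reich et al. [8] combined Tseng's step with inertia and hybrid Bregman projections for monotone Lipschitz operators.

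Owolabi et al. [6] added a finite family of Bregman quasi-nonexpansive mappings and allowed $B$ to be quasi-monotone and uniformly continuous. Their Theorem 4.4 asserts strong convergence to the Bregman projection of $x_1$ onto the set of Minty solutions that are common fixed points.

**That statement is false, so it cannot be proved at its printed strength.** Its proof relies on two facts that do not follow from its assumptions.

1. Lemma 4.3 of [6] leaves open the possibility $B\bar x=0$, which Lemma 4.7 discards. The theorem fails for this reason with the operator of [6, Example 5.1]; see Example 5.1 below.
2. Lemma 4.1 of [6] asserts that $\inf_n\lambda_n>0$, but the constant $L$ in its proof depends on $n$. Both that lemma and the theorem can fail for a strongly monotone operator without zeros in $C$; see Example 5.2.

Our Theorem 4.4 gives the full conclusion of [6] when zeros of the first kind are excluded and $\inf_n\lambda_n>0$. It also allows $\lambda_n\to0$ under two continuity estimates. Three observations make the proof short.

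- The three-point identity gives one inequality that controls both the Tseng step and the fixed point residuals. The function $V_g$, the gauge of uniform convexity of $g^*$ and the total convexity lemmas used in [6] are not needed.
- Testing quasi-monotonicity on a small ball proves the alternative of Liu and Yang in a few lines. This replaces the nested cases and perturbation sequences in [6, Lemma 4.3] and [10, Lemma 4.4].
- One weak cluster point in the solution set forces strong convergence of the whole sequence, so it suffices to work along one subsequence.

Several ingredients are known. The hybrid projection argument is due to Haugazeau [4]; see [2, 3] for its Bregman form. Identity (2.4) is the bias–variance decomposition for Bregman distances [7]. Lemma 4.3 is a Banach space form of [5, Lemma 3.3], and perturbing the test point is a familiar device for quasi-monotone operators [1, 11, 12]. From [10] we take the idea of following the indices at which the step size decreases. Condition (Z) below also appears there, without fixed point constraints.

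Section 2 collects the tools and Section 3 states the method. Section 4 contains the convergence proof, Section 5 the counterexamples, and Section 6 a summary.

## 2. Preliminaries

Let $g:X\to\mathbb R$ satisfy Assumption 3.2 below. We write $x'=\nabla g(x)$ and
$$D(x,y)=g(x)-g(y)-\langle y',x-y\rangle .$$
Expanding the definition gives the three-point identity
$$D(x,z)=D(x,y)+D(y,z)+\langle y'-z',x-y\rangle. \tag{2.1}$$
Strong convexity with constant $\tau$ means that $D(x,y)\ge\frac\tau2\|x-y\|^2$. Therefore
$$\tau\|x-y\|^2\le D(x,y)+D(y,x)=\langle x'-y',x-y\rangle\le\tau^{-1}\|x'-y'\|^2. \tag{2.2}$$

By reflexivity and strong convexity, $g-\xi$ has a unique minimizer on each nonempty closed convex set $K$, for every $\xi\in X^*$. Thus $\nabla g$ is a bijection, with inverse $\nabla g^*$. Also, $D(\cdot,x)$ has a unique minimizer $y=\Pi^g_Kx$ on $K$, and the first-order condition reads
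$$\langle x'-y',r-y\rangle\le0\quad\forall r\in K. \tag{2.3}$$

The operator $B$ is *quasi-monotone* if $\langle Bx,y-x\rangle>0$ implies $\langle By,y-x\rangle\ge0$. A mapping $T:X\to X$ with fixed point set $F(T)\neq\emptyset$ is *Bregman quasi-nonexpansive* if $D(q,Tx)\le D(q,x)$ for all $q\in F(T)$ and $x\in X$. In that case
$$F(T)=\bigcap_{x\in X}\{q:D(q,Tx)\le D(q,x)\},$$
where the inclusion $\supset$ follows by taking $x=q$. Each of these inequalities is affine in $q$, so $F(T)$ is closed and convex. We denote by $\hat F(T)$ the set of weak limits of sequences $\{u_n\}$ with $u_n-Tu_n\to0$.

**Lemma 2.1.** (i) *If $\{u_n\}$ is bounded, then the statements $u_n-v_n\to0$, $\ u_n'-v_n'\to0$ and $D(u_n,v_n)\to0$ are equivalent.*

(ii) *If $t'=\sum_k\omega_ku_k'$ is a finite convex combination, then for every $q\in X$,*
$$D(q,t)+\sum_k\omega_kD(t,u_k)=\sum_k\omega_kD(q,u_k). \tag{2.4}$$

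*Proof.* (i) By strong convexity and (2.2), it suffices to show that $\nabla g$ is uniformly continuous on each bounded set $K$. Given $\varepsilon>0$, choose $\delta>0$ such that $D(x+h,x)\le\varepsilon\|h\|$ for $x\in K$ and $\|h\|\le2\delta$. If $x\in K$ and $\|y-x\|\le\delta=\|h\|$, then (2.1) gives $\langle y'-x',h\rangle\le D(y+h,x)\le2\varepsilon\delta$. Hence $\|y'-x'\|\le2\varepsilon$.

(ii) Average (2.1) over the triples $(q,t,u_k)$. The linear terms cancel. □

## 3. The Method

The two assumptions and the algorithm below are those of [6].

**Assumption 3.1.**

(a) $B$ is quasi-monotone and uniformly continuous on $X$.

(b) If $\{u_n\}\subset C$ and $u_n\rightharpoonup u$, then $\|Bu\|\le\liminf_n\|Bu_n\|$.

(c) $T_1,\dots,T_N:X\to X$ are Bregman quasi-nonexpansive, with $\hat F(T_i)=F(T_i)$.

(d) With $F=\bigcap_{i=1}^NF(T_i)$, the set $\Gamma=VI(C,B)^m\cap F$ is nonempty.

(e) $\rho_n\ge0$, $\sum_n\rho_n<\infty$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\{\theta_n\}$ is bounded.

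(f) $\delta_{n,i}\in(0,1)$, $\sum_{i=0}^N\delta_{n,i}=1$, and $\liminf_n\delta_{n,0}\delta_{n,i}>0$ for $1\le i\le N$.

**Assumption 3.2.** The function $g:X\to\mathbb R$ is lower semicontinuous, strongly coercive, Legendre, strongly convex with constant $\tau>0$, and uniformly Fréchet differentiable. The last property is required only on bounded sets.

**Algorithm 3.3.** Choose $x_0,x_1,v\in X$, $\lambda_1>0$ and $\sigma\in(0,\tau)$. Put $T_0=I$. For $n\ge1$, perform the following steps.

**Step 1.** Define $w_n,y_n,z_n,t_n$ by
$$w_n'=x_n'+\theta_n(x_n'-x_{n-1}'),\qquad y_n=\Pi_C^g\nabla g^*(w_n'-\lambda_nBw_n),$$
$$z_n'=y_n'-\lambda_n(By_n-Bw_n),\qquad t_n'=\alpha_nv'+(1-\alpha_n)\sum_{i=0}^N\delta_{n,i}(T_iz_n)'.$$

**Step 2.** Reading the quotient as $+\infty$ when $By_n=Bw_n$, set
$$\lambda_{n+1}=\min\Big\{\frac{\sigma\|y_n-w_n\|}{\|By_n-Bw_n\|},\ \lambda_n+\rho_n\Big\},$$
$$\kappa_n=\frac{\sigma\lambda_n}{\tau\lambda_{n+1}},\qquad \mu_n=(1-\kappa_n)\big[D(z_n,y_n)+D(y_n,w_n)\big].$$

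**Step 3.** Set $x_{n+1}=\Pi^g_{E_n\cap H_n}x_1$, where
$$E_n=\{r:D(r,t_n)\le\alpha_nD(r,v)+(1-\alpha_n)[D(r,w_n)-\mu_n]\},$$
$$H_n=\{r:\langle x_1'-x_n',r-x_n\rangle\le0\}.$$

This is [6, Algorithm 3.3] with $s_n$ substituted into $t_n$ and $\beta_n+\gamma_n$ written as $1-\alpha_n$. The special rule for $y_n=w_n$ in [6] agrees with the formula for $z_n$.

We shall use the following additional conditions. The last two are understood uniformly on bounded sets, as $\|x-y\|\to0$.

**(Z)** If $u\in C\cap F$ and $Bu=0$, then $u\in\Gamma$.

**(H1)** $\|Bx-By\|\,\|x'-y'\|=o(\|x-y\|)$.

**(H2)** $\|Bx-By\|^3=O(\|x-y\|)$.

**Remark 3.4.** Condition (Z) holds if $B$ is pseudo-monotone or has no zero in $C$. Conditions (H1) and (H2) hold if $B$ is Lipschitz on bounded sets. They also hold if $B$ and $\nabla g$ are Hölder on bounded sets, with respective exponents $\eta\ge1/3$ and $\zeta>1-\eta$. In a Hilbert space with $g=\frac12\|\cdot\|^2$, condition (H1) is automatic.

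## 4. Convergence Analysis

Assumptions 3.1 and 3.2 are in force throughout this section.

**Lemma 4.1.** *Suppose that $\{w_n\}$ is bounded and $\limsup_n\mu_n\le0$. Suppose also that $\inf_n\lambda_n>0$, or that (H1) and (H2) hold. Then $\{\lambda_n\}$ converges, and along some infinite set $J$ of indices,*
$$\mu_n\to0,\qquad y_n-w_n\to0,\qquad\lambda_n^{-1}(z_n'-w_n')\to0. \tag{4.1}$$

*Proof.* The positive sequence $\lambda_n+\sum_{k\ge n}\rho_k$ is nonincreasing, so $\lambda_n\to\lambda\ge0$. Put
$$a_n=\|y_n-w_n\|,\qquad b_n=\|By_n-Bw_n\|,\qquad c_n=\|y_n'-w_n'\|.$$
If $a_n\to0$ along a set of indices, then $b_n,c_n\to0$ along it. Moreover, $\lambda_n^{-1}\|z_n'-w_n'\|\le b_n+c_n/\lambda_n$.

If $\lambda>0$, then $1-\kappa_n\to1-\sigma/\tau>0$. Hence $\mu_n\to0$ and $D(y_n,w_n)\to0$, and (4.1) holds with $J=\mathbb N$.

If $\lambda=0$, the set $J=\{n:\lambda_{n+1}<\lambda_n\}$ is infinite, and $\sigma a_n=\lambda_{n+1}b_n>0$ on $J$. Subdividing the segment $[w_n,y_n]$ and using uniform continuity gives $b_n\le Qa_n+1$ with a fixed $Q$. Thus $\sigma a_n\le\lambda_{n+1}(Qa_n+1)$, so $a_n\to0$ along $J$. Along $J$, condition (H1) gives
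$$\frac{c_n}{\lambda_n}\le\frac{c_n}{\lambda_{n+1}}=\frac{b_nc_n}{\sigma a_n}\to0,$$
while (2.2) and (H2) give
$$|\mu_n|\le\Big(1+\frac{\lambda_nb_n}{\tau a_n}\Big)\Big(\frac{\lambda_n^2b_n^2}{\tau}+a_nc_n\Big)\to0.\qquad\square$$

**Lemma 4.2.** *At iteration $n$, for all $x\in C$ and $q\in\Gamma$,*
$$\lambda_n\langle By_n,y_n-x\rangle\le\langle z_n'-w_n',x-y_n\rangle, \tag{4.2}$$
$$D(q,t_n)+(1-\alpha_n)\sum_{i=0}^N\delta_{n,i}D(t_n,T_iz_n)\le\alpha_nD(q,v)+(1-\alpha_n)[D(q,w_n)-\mu_n]. \tag{4.3}$$

*Proof.* Since $y_n'+\lambda_nBw_n=z_n'+\lambda_nBy_n$, inequality (4.2) is (2.3) for the projection defining $y_n$. Put $\nu_n=D(y_n,w_n)-D(y_n,z_n)$. Subtract (2.1) for $(q,y_n,z_n)$ from (2.1) for $(q,y_n,w_n)$ to obtain
$$D(q,w_n)-D(q,z_n)=\nu_n+\langle z_n'-w_n',q-y_n\rangle\ge\nu_n. \tag{4.4}$$
The inequality follows from (4.2), because $q$ is a Minty solution. Next, (2.2), the step size rule and strong convexity give
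$$D(y_n,z_n)+D(z_n,y_n)\le\frac{\sigma\lambda_n}{\lambda_{n+1}}\|y_n-w_n\|\,\|z_n-y_n\|\le\kappa_n\big[D(y_n,w_n)+D(z_n,y_n)\big].$$
This says that $\nu_n\ge\mu_n$. Hence $D(q,T_iz_n)\le D(q,z_n)\le D(q,w_n)-\mu_n$ for $0\le i\le N$. Now apply (2.4) to $t_n$ and discard the term $\alpha_nD(t_n,v)\ge0$. □

**Lemma 4.3.** *Let $\{u_n\}\subset C$ and $u_n\rightharpoonup\bar x$. Suppose that $\limsup_n\langle Bu_n,u_n-x\rangle\le0$ for every $x\in C$. Then $\bar x\in C$, and either $\bar x\in VI(C,B)^m$ or $B\bar x=0$.*

*Proof.* The set $C$ is weakly closed, so $\bar x\in C$. If $\bar x\notin VI(C,B)^m$, choose $x\in C$ with $\langle Bx,\bar x-x\rangle>0$. Since $B$ is continuous and $\{u_n\}$ is bounded, there are $\varepsilon>0$ and $n_0$ such that
$$\langle B(x+h),u_n-x-h\rangle>0\qquad(\|h\|\le\varepsilon,\ n\ge n_0).$$
Quasi-monotonicity gives $\langle Bu_n,h\rangle\le\langle Bu_n,u_n-x\rangle$. Taking the supremum over $h$, we get
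$$\varepsilon\|Bu_n\|\le\langle Bu_n,u_n-x\rangle\qquad(n\ge n_0).$$
So $Bu_n\to0$, and $B\bar x=0$ by Assumption 3.1(b). □

**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, Algorithm 3.3 is well defined. Suppose in addition that (Z) holds, and that either $\inf_n\lambda_n>0$ or both (H1) and (H2) hold. Then $\{x_n\}$ converges strongly to $p=\Pi^g_\Gamma x_1$.*

*Proof.* **Step 1: the hybrid projections.** The sets $\Gamma$, $E_n$ and $H_n$ are closed and convex; in the inequality defining $E_n$, the term $g(r)$ cancels. By (4.3), $\Gamma\subset E_n$. We have $H_1=X$. If $\Gamma\subset H_n$, then $x_{n+1}$ exists, and (2.3) gives $\Gamma\subset E_n\cap H_n\subset H_{n+1}$. So the algorithm is well defined, and $p\in H_n$ for all $n$.

By (2.1),
$$D(r,x_n)\le D(r,x_1)-D(x_n,x_1)\quad\forall r\in H_n. \tag{4.5}$$
Taking $r=x_{n+1}$ and $r=p$ shows that $D(x_n,x_1)$ increases to a finite limit $d$ and that $D(x_{n+1},x_n)\to0$. Thus $\{x_n\}$ is bounded, and so is $\{D(x_n,v)\}$ by (2.1). Lemma 2.1(i) and the definition of $w_n$ give $x_{n+1}-x_n\to0$ and $w_n-x_n\to0$. Since $x_{n+1}\in E_n$,
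$$D(x_{n+1},t_n)+(1-\alpha_n)\mu_n\le\alpha_nD(x_{n+1},v)+D(x_{n+1},w_n)\to0. \tag{4.6}$$

**Step 2: one cluster point in $\Gamma$.** By (4.6), $\limsup_n\mu_n\le0$, so Lemma 4.1 provides a set $J$. Shrink $J$ so that $x_n\rightharpoonup\bar x$ along it. All limits in this step are taken along $J$.

By (4.1), (4.6) and Lemma 2.1(i), the distances from $x_n$ to $w_n,y_n,z_n,t_n$ tend to zero. In particular,
$$D(p,w_n)-D(p,t_n)=D(t_n,w_n)+\langle t_n'-w_n',p-t_n\rangle\to0.$$
Hence (4.3) with $q=p$ gives $\delta_{n,i}D(t_n,T_iz_n)\to0$. Since $\liminf_n\delta_{n,i}>0$, we obtain $z_n-T_iz_n\to0$ for each $i$. Therefore $\bar x\in F$.

By (4.1) and (4.2), Lemma 4.3 applies to $\{y_n\}_{n\in J}$. So $\bar x\in C$ is a Minty solution or a zero of $B$. In view of (Z), $\bar x\in\Gamma$ in both cases.

**Step 3: the whole sequence.** The definition of $p$ and the weak lower semicontinuity of $D(\cdot,x_1)$ give $D(p,x_1)\le D(\bar x,x_1)\le d$. By (4.5),
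$$\tfrac\tau2\|p-x_n\|^2\le D(p,x_n)\le d-D(x_n,x_1)\to0.\qquad\square$$

**Corollary 4.5.** *Let Assumptions 3.1 and 3.2, (H1) and (H2) hold. Then $x_n\to\Pi^g_\Gamma x_1$ for all choices of $x_0,x_1,v$ if and only if (Z) holds.*

*Proof.* Sufficiency is Theorem 4.4. If $u$ violates (Z), take $x_0=x_1=v=u$. Inductively, $w_n=y_n=z_n=t_n=u$, $\mu_n=0$ and $E_n=H_n=X$. So $x_n=u\notin\Gamma$ for all $n$. □

A small change in the algorithm removes (H2).

**Corollary 4.6.** *Replace $\mu_n$ in $E_n$ by $\nu_n=D(y_n,w_n)-D(y_n,z_n)$. Under Assumptions 3.1 and 3.2, (Z) and (H1), the resulting sequence converges strongly to $\Pi_\Gamma^gx_1$. In a Hilbert space with $g=\frac12\|\cdot\|^2$, Assumption 3.1 and (Z) therefore suffice.*

*Proof.* By (4.4), inequality (4.3) holds with $\nu_n$. Then (4.6) gives $\limsup_n\mu_n\le\limsup_n\nu_n\le0$. In Lemma 4.1, condition (H2) was used only to obtain $\mu_n\to0$. In both cases of that lemma, $|\nu_n|\le a_nc_n+\lambda_n^2b_n^2/\tau\to0$ along $J$ without (H2). The rest of the proof of Theorem 4.4 is unchanged. □

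## 5. Examples

In these examples $X=\mathbb R$, $N=1$, $\tau=1$ and $\theta_n=\rho_n=0$. Unspecified parameters take any admissible values. Every example satisfies Assumptions 3.1 and 3.2, and so each one refutes [6, Theorem 4.4]. Note that on $\mathbb R$ every nonnegative function is quasi-monotone, and Assumption 3.1(b) follows from continuity.

**Example 5.1 (only (Z) fails).** Let $g(x)=x^2/2$, $C=[-1,1]$ and $T_1=I$. Take the Lipschitz operator of [6, Example 5.1]:
$$Bx=x^2\ \ (|x|\le1),\qquad Bx=2|x|-1\ \ (|x|>1).$$
Then $\Gamma=\{-1\}$. However, $x_0=x_1=v=0$ gives $x_n=0$ for all $n$, as in Corollary 4.5.

The failure does not depend on starting at a zero. Let $x_1\in[0,1]$ and $\lambda_1\le1$. If $x_n\in[0,1]$, then $y_n\ge0$, so the proof of (4.3) applies to $q=0$. Inductively, $0\in E_n\cap H_n\subset H_{n+1}$, which forces $x_{n+1}\in[0,x_1]$.

**Example 5.2 ((Z) and (H2) hold, but (H1) fails).** Let
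$$g(x)=\tfrac12x^2+\tfrac23|x|^{3/2},\qquad\phi(x)=\nabla g(x)=x+\operatorname{sgn}(x)|x|^{1/2}.$$
Take $B=1+2\phi$, $C=[-\frac19,\frac19]$ and $T_1=I$. The functions $\phi$ and $B$ are uniformly continuous, and $\frac12$-Hölder on bounded sets. Also, $B$ is strongly monotone and $B\ge\frac19$ on $C$. Thus $\Gamma=\{-\frac19\}$, and (Z) and (H2) hold. Even (H1) holds if $o$ is replaced by $O$.

Choose $x_0=x_1=v=0$ and $\lambda_1=\frac13$. Suppose that $x_n=0$ and $\lambda_n\le\frac13$. Since $|\phi^{-1}(-\lambda_n)|\le\lambda_n^2\le\frac19$, we have
$$\phi(y_n)=-\lambda_n,\qquad\phi(z_n)=-\lambda_n+2\lambda_n^2,\qquad|z_n|\le|y_n|\le\lambda_n^2.$$
Hence $\lambda_{n+1}\le\sigma|y_n|/(2\lambda_n)\le\sigma\lambda_n/2$, so $\kappa_n\ge2$. It follows that
$$D(0,z_n)=\tfrac12z_n^2+\tfrac13|z_n|^{3/2}\le g(y_n)=D(y_n,0)\le-\mu_n.$$
By (2.4), $D(0,t_n)\le-(1-\alpha_n)\mu_n$, that is, $0\in E_n$. Since $H_n=\mathbb R$, we get $x_{n+1}=0$. Thus $\lambda_n\to0$, and $x_n=0\notin\Gamma$ for all $n$.

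**Example 5.3 ((Z) and (H1) hold, but (H2) fails).** Let $g(x)=x^2/2$, $C=\mathbb R$, $T_1=0$, $v=0$, $\sigma=\frac14$ and $\alpha_n=\frac1{10n}$. Put
$$\ell_1=\tfrac14,\qquad\ell_{n+1}=\ell_n^5,\qquad u_n=1+2^{-n},\qquad k_n=u_n-4\ell_n^6-\ell_n^2.$$
Then $u_{n+1}<k_n<u_n-4\ell_n^6<u_n$. Let $B$ vanish outside $(1,2)$ and be affine between consecutive nodes, with
$$B(2)=0,\qquad B(u_n)=4\ell_n^5,\qquad B(u_n-4\ell_n^6)=4\ell_n^5+\ell_n.$$
This function is nonnegative and uniformly continuous, and $\Gamma=F=\{0\}$. So (Z) and (H1) hold. Define
$$m_n=(\tfrac14-\ell_n^4)(1+16\ell_n^8),\qquad R_n=\Big(\alpha_nu_{n+1}^2+(1-\alpha_n)\big[(u_{n+1}-u_n)^2+m_n\big]\Big)^{1/2}.$$
Since $\frac15<m_n<\frac14$ and $m_n\to\frac14$, we have $\frac25<R_n<1$ and $R_n\to\frac12$. Also, $(1-\alpha_n)k_n>u_{n+1}-\frac18$. Therefore the weights
$$\delta_{n,0}=\frac{u_{n+1}-R_n}{(1-\alpha_n)k_n},\qquad\delta_{n,1}=1-\delta_{n,0}$$
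lie in $(0,1)$ and tend to $\frac12$.

Start with $x_1=u_1$ and $\lambda_1=\ell_1$. If $x_n=u_n$ and $\lambda_n=\ell_n$, substitution gives
$$y_n=u_n-4\ell_n^6,\quad z_n=k_n,\quad\lambda_{n+1}=\ell_{n+1},\quad-2\mu_n=m_n,\quad t_n=u_{n+1}-R_n.$$
Thus $r=u_{n+1}$ gives equality in the definition of $E_n$. Since $t_n<(1-\alpha_n)u_n$, we obtain $E_n=(-\infty,u_{n+1}]\subset H_n$. Hence $x_{n+1}=u_{n+1}$, and $x_n\to1\notin\Gamma$.

## 6. Conclusion

The main theorem of [6] does not hold under its stated assumptions. Its conclusion does hold when (Z) is added together with either a positive lower bound on the step sizes or the estimates (H1) and (H2). None of (Z), (H1) and (H2) can be deleted from the second form of this result. Beyond basic convex analysis, the proof uses the three-point identity, the projection inequality and a test of quasi-monotonicity on a ball.
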